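# Continuous Tightening of Template Invariants in Succinctly Represented Control Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider template linear constraint domains, and programs whose transitions are existentially quantified formulas of linear real arithmetic. An inductive invariant is then a vector of bounds. Gawlitza and Monniaux proved that the decision problem associated with the least such vector is $\Pi_2^p$-complete. We ask how far a given invariant can be tightened if its bounds must move continuously and remain inductive throughout.

There is a unique best outcome: the least element of the invariant's connected component in the space of all inductive invariants. We prove that it is the coordinate-wise supremum of the solutions of a single quantifier-free formula of polynomial size. It can therefore be computed with polynomially many SMT queries, even when every route to it has exponentially many bends. The abstract transformer may be expansive and discontinuous, and bounds may be infinite. The outcome is at least as strong as that of any descending iteration from the same invariant. When the space of invariants is connected, the outcome is the least invariant, and abstract reachability falls from $\Pi_2^p$ to NP. Deciding connectedness is itself $\Pi_2^p$-complete.

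## 1. Introduction

A static analyzer proves a safety property by exhibiting an inductive invariant, that is, a set of states that contains the initial states and is closed under the transitions. In a template linear constraint domain [17], the invariant at each program point has the form $Tx\le d$ for a fixed matrix $T$. Only the bounds $d$ remain to be found.

Gawlitza and Monniaux [9] compute the least inductive bounds when each control flow edge carries a formula that stands for exponentially many program paths. They show that the associated decision problem is $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, no polynomial-time algorithm solves it, even with access to an SMT solver.

In this article we look at the set of *all* inductive vectors of bounds as a topological space. It turns out that an SMT solver suffices to optimize within any one connected component of this space.

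### 1.1. Descending iterations

The classical way to tighten an invariant is narrowing: one applies the abstract transformer to it repeatedly [5]. The following loop, adapted from [9, §1.1], defeats this method.

```
i = 0;
while (true) { if (choice() && i <= 9) i = i + 2; }
```

The interval $[0,\infty)$ is inductive. Because an iteration may leave `i` unchanged, this interval is a fixpoint of the transformer, and narrowing makes no progress. Yet every interval $[0,u]$ with $u\ge 11$ is inductive. The upper bound could slide from $\infty$ down to $11$ without meeting any obstacle.

Here one can delete the idle transition, a remedy that [9] describes as brittle. In general, no rewriting that preserves the invariants will help (Example 4.4). The sliding, however, makes sense for every program. This suggests our question.

> How far can an inductive invariant be tightened by a continuous motion through inductive invariants, and how hard is it to compute the end point?

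### 1.2. Strategy iteration

Max-strategy iteration [9, 10] selects one program path for each bound and approaches the least invariant from below. It is exact, but may take exponentially many rounds.

Min-strategy iteration [4, 8] descends through invariants and may stop above the least one. Gawlitza and Monniaux report that they could not carry it over to succinct programs, because testing a min-strategy for improvability called for quantified formulas [9, §1.4].

The closest work to ours is that of Adjé, Gaubert and Goubault [1]. They characterize the locally minimal fixpoints of continuous piecewise affine self-maps of $\mathbb R^d$ through semidifferentials. For monotone maps that are non-expansive in the sup-norm, they show that local minimality implies global minimality. This yields an exact descending algorithm for such maps, given explicitly. The transformers of [9] lie outside that setting: guards make them discontinuous, assignments make them expansive, and they have infinite values and exponentially many pieces.

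### 1.3. Contributions

We work throughout with real variables, a given linear template, and the statements of [9]. Every connected component of the space of inductive invariants has a least element. We call the least element of the component of $d$ its *floor* and write $\lfloor d\rfloor$. It is reached from $d$ by a continuous decreasing motion.

Our main result is a duality (Theorem 5.3):
$$\min\{p \mid p \text{ is an invariant connected to } d\}\;=\;\sup\{e\le d\mid e\text{ is supported}\}.$$
The left side concerns curves, every point of which satisfies a universally quantified condition. The condition of being *supported* is existential. It is expressed by one quantifier-free formula that contains two copies of each statement per template row. We derive the following consequences.

1. Floors are computable in polynomial time with an SMT oracle (Theorem 5.11). One query decides whether an invariant can be tightened locally, and one query decides whether two invariants are connected (Theorem 7.1). Descending along straight segments of invariants can take exponentially many steps (Section 7.2).
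2. Every floor is the value of a max-strategy. Hence there are at most as many components as max-strategies, and this bound is attained (Theorem 5.9).
3. If the space is connected, the least invariant has an existential description of polynomial size, even in the presence of symbolic parameters (Corollary 6.1). For intervals and octagonal statements, a floor can differ from the least invariant only by enabling a dead path (Theorem 6.2).
4. Deciding whether some invariant lies strictly below a given floor is $\Sigma_2^p$-complete, and deciding connectedness is $\Pi_2^p$-complete (Theorem 7.2).

Thus local improvability needs no quantifier alternation, whereas global improvability does, unless the hierarchy collapses.

### 1.4. Other related work

Baldan et al. [2] give proof rules for lower bounds on least fixpoints of non-expansive functions. Monniaux and Seidl [14] certify the results of max-strategy iteration on explicit equation systems. They handle infinite values through a symbolic upper bound, and we use a similar cap in Lemma 5.5. Halbwachs and Henry [12] improve on failed descending iterations heuristically. Monniaux [13] obtains parametric least invariants for arbitrary linear statements, at the price of quantifier elimination.

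Our certificates combine two known ideas. The first is that strict inequalities rule out nearby fixpoints. It underlies max-strategy improvement [10], the nonlinear Collatz–Wielandt formula used in [1], and small-gain theory for continuous monotone maps [6]. The second is the use of ranks to exclude circular justifications, familiar from logic programming [15]. Finally, floors have a discrete precedent: every component of the solution graph of a Horn formula has a least element [11].

## 2. Basics

### 2.1. Notations

The set $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$ carries the order topology. For a finite set $I$, we give $\overline{\mathbb R}^I$ the product topology and the component-wise order. We write $\wedge$ for the component-wise minimum, $\top$ for the vector $(\infty,\dots,\infty)$, and $[p,q]$ for the box $\{z\mid p\le z\le q\}$. In $p\wedge K$ and $p+t$, the real numbers $K$ and $t$ stand for constant vectors.

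The *domain* of $p$ is $\operatorname{dom}p=\{i\mid p_i>-\infty\}$. We call $p$ *proper* if it has no entry $\infty$. Convex combinations of proper vectors with the same domain are formed on that domain. We write $a\ll e$ if $a$ and $e$ have the same domain and $a_i<e_i$ on it. For $y\in\mathbb R^I$ and $U\subseteq I$, the vector $y|_U$ agrees with $y$ on $U$ and is zero elsewhere.

We use the Knaster–Tarski theorem in the following form. For a monotone map $f$ on a complete lattice, the set $\{p\mid f(p)\le p\}$ is closed under arbitrary infima, and its least element is the least fixpoint of $f$.

### 2.2. Linear arithmetic and geometry

An *SMT query* is a satisfiability test for a quantifier-free formula over Boolean variables and linear real arithmetic. This problem is NP-complete. We also need four standard facts.

- **(F1)** If a finite system of strict and non-strict linear inequalities is feasible, the closure of its solution set is obtained by making all inequalities non-strict. On this closure, a linear function is either unbounded above or attains a maximum. For rational data, the maximum has polynomial bit size [18].
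- **(F2)** A real-valued concave function on an open convex subset of $\mathbb R^k$ is continuous [16, Theorem 10.1].
- **(F3)** A real function of one variable that is first-order definable in linear real arithmetic, with real parameters, is piecewise affine with finitely many pieces. This follows from quantifier elimination [7].
- **(F4)** A semialgebraic set has finitely many connected components. Any two points of a component are joined by a continuous curve in it [3, §§2.4–2.5].

## 3. The Framework

We adopt the model of [9]. A *program* $G=(N,E,\mathrm{st})$ has finitely many program points $N$, edges $(u,s,v)\in E$, and a start point $\mathrm{st}$, which we may assume has no incoming edges.

A *statement* $s$ is built with $\wedge$ and $\vee$ from strict and non-strict linear inequalities with rational coefficients. Its variables are the old state $x\in\mathbb R^n$, the new state $x'\in\mathbb R^n$, and auxiliary variables $w$, which are read as existentially quantified. A *path* of $s$ is a conjunction obtained by keeping one side of every disjunction.

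Fix a template $T\in\mathbb Q^{m\times n}$ with non-zero rows $T_1,\dots,T_m$, and let $I=(N\setminus\{\mathrm{st}\})\times\{1,\dots,m\}$. A vector $d\in\overline{\mathbb R}^I$ describes the sets
$$\gamma_v(d)=\{x\in\mathbb R^n\mid T_kx\le d_{(v,k)}\text{ for all }k\},\qquad \gamma_{\mathrm{st}}(d)=\mathbb R^n .$$
An index $i=(v,k)$, an edge $(u,s,v)$ and a path $\pi$ of $s$ determine a *path function*
$$g(d)=\sup\{T_kx'\mid x\in\gamma_u(d),\ \pi(x,x',w)\text{ for some }w\}.$$
The path is *enabled* at $d$ if $g(d)>-\infty$. Let $P_i$ be the finite set of path functions of $i$. The abstract transformer $F$ is given by $F_i(d)=\max_{g\in P_i}g(d)$, where $\max\emptyset=-\infty$.

From now on, an *invariant* is an element of
$$\mathrm{Inv}=\{d\in\overline{\mathbb R}^I\mid F(d)\le d\}.$$
This set contains $\top$ and is closed under infima. Its least element $\mu$ is the abstract semantics of [9]. *Abstract reachability* asks whether $\mu_i>-\infty$ for a given $i$. Whether a rational vector is an invariant can be tested with SMT queries [9, §6.5].

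A *max-strategy* $\sigma$ consists of a set $\operatorname{dom}\sigma\subseteq I$ and a choice of $\sigma_i\in P_i$ for each $i\in\operatorname{dom}\sigma$. The remaining indices are assigned $-\infty$.

**Lemma 3.1.** *Every path function $g$ is monotone and has the following properties.*

1. *Let $p,q$ be proper with the same domain, let $g(p),g(q)>-\infty$, and let $0<\lambda<1$. Then $g((1-\lambda)p+\lambda q)\ge(1-\lambda)g(p)+\lambda g(q)$.*
2. *For every $d$, we have $g(d)=\sup_{L\in\mathbb R}g(d\wedge L)$.*

*Proof.* The set $\gamma_u(d)$ grows with $d$, so $g$ is monotone. For (1), take solutions of $\pi$ that start in $\gamma_u(p)$ and in $\gamma_u(q)$. Their convex combination solves $\pi$ and starts in $\gamma_u((1-\lambda)p+\lambda q)$. For (2), note that $\gamma_u(d)=\bigcup_L\gamma_u(d\wedge L)$. ∎

**Example 3.2 (Running example).** The loop of Section 1.1 has one program point besides $\mathrm{st}$. It has an entry edge $x'=0$ and a self-loop $x'=x\vee(x\le9\wedge x'=x+2)$. Let the bounds $(l,u)$ describe the interval $[-l,u]$. Then $\mathrm{Inv}=[0,\infty]\times[11,\infty]$, and every invariant is a fixpoint of $F$.

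## 4. Basic Observations

### 4.1. Floors

**Lemma 4.1.** *The space $\mathrm{Inv}$ has finitely many connected components. The component of any invariant $d$ has a least element $\lfloor d\rfloor$, and a continuous non-increasing curve in $\mathrm{Inv}$ leads from $d$ to $\lfloor d\rfloor$.*

*Proof.* The map $t\mapsto t/(1+|t|)$ extends to a homeomorphism from $\overline{\mathbb R}$ to $[-1,1]$. Applied to each coordinate, it takes $\mathrm{Inv}$ to a semialgebraic set. By (F4) there are finitely many components, so each is open and closed in $\mathrm{Inv}$.

Let $C$ be the component of $d$, and let $q\in C$. The continuous map $p\mapsto p\wedge q$ sends $\mathrm{Inv}$ to itself and fixes $q$. It therefore sends $C$ into $C$, so $C$ is closed under $\wedge$. As $I$ is finite, $\inf C$ is then the limit of a sequence in $C$. Since $\inf C$ is an invariant and $C$ is closed in $\mathrm{Inv}$, it belongs to $C$.

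By (F4), some curve $\varphi:[0,1]\to C$ leads from $d$ to $\inf C$. The curve $t\mapsto\inf_{t'\le t}\varphi(t')$ has the required properties. ∎

Call a vector $e$ a *barrier* if there is an $a\ll e$ such that every invariant $p\ge a$ satisfies $p\ge e$. A barrier need not be an invariant.

**Lemma 4.2.**

1. *If $e$ is a barrier and $d\ge e$ is an invariant, then $\lfloor d\rfloor\ge e$.*
2. *An invariant $c$ is a floor if and only if it is a barrier. This holds if and only if some neighborhood of $c$ contains no invariant $p\le c$ other than $c$.*

*Proof.* (1) We have
$$\{p\in\mathrm{Inv}\mid p\ge e\}=\{p\in\mathrm{Inv}\mid p_i>a_i\text{ for all }i\in\operatorname{dom}e\}.$$
This set is closed and open in $\mathrm{Inv}$, so it is a union of components.

(2) A floor has a neighborhood as described, because its component is open in $\mathrm{Inv}$. Such a neighborhood contains a box $[a,c]$ with $a\ll c$. For an invariant $p\ge a$, the invariant $p\wedge c$ lies in this box and hence equals $c$. So $c$ is a barrier. An invariant that is a barrier is a floor, by (1). ∎

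### 4.2. Comparison with descending methods

**Lemma 4.3.** *If $d$ is an invariant, the box $[F(d),d]$ lies in the component of $d$.*

*Proof.* The box is connected, and each of its points $p$ satisfies $F(p)\le F(d)\le p$. ∎

A narrowing step moves from $d$ to a point of this box, and components are closed under limits of decreasing sequences. Hence every descending iteration from $d$ stays above $\lfloor d\rfloor$. The same holds if the program is first replaced by another one with the same invariants.

A min-strategy step replaces $F$ by an upper bound $F'$ with convex components. It moves from $d$ to $d'$, where $F'(d)\le d$ and $F'(d')\le d'$. If $d$ and $d'$ have the same infinite entries, convexity places the segment between them in $\mathrm{Inv}$. Such steps also stay above $\lfloor d\rfloor$. We make no claim about steps that change the infinite entries.

**Example 4.4.** Start with $x_1=x_2=0$, swap the two variables in a loop, and track their upper bounds. Then $\mathrm{Inv}=\{(t,t)\mid0\le t\le\infty\}$, so every invariant has floor $(0,0)$. This diagonal contains no box with more than one point. By Lemma 4.3, descending iteration is stuck at every invariant, for *every* program with this set of invariants.

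## 5. Computing Floors

This section contains the main result. We identify a class of barriers that have short certificates, and show that the class is rich enough to determine every floor.

### 5.1. Supported vectors

A first attempt is to use the vectors $e$ with $e_i<F_i(e)$ on their domain. Guards defeat it.

**Example 5.1.** Take the template $T=(1)$ and the edges $(\mathrm{st},\,x'=0,\,1)$ and $(1,\,x\ge0\wedge x'=5,\,2)$. The only floor is $(0,5)$. But $e_1<F_1(e)$ forces $e_1<0$, which disables the second edge. The bound $5$ can be justified only after the bound $0$ has been established exactly.

We therefore establish bounds in stages. Bounds of the same stage may depend on one another.

**Definition 5.2.** Let $e$ be proper with domain $J$. Given $a\ll e$ and *ranks* $r\in\mathbb R^J$, define for each $i\in J$ two vectors with domain $J$:
$$e^{<i}_j=\begin{cases}e_j&\text{if }r_j<r_i\\ a_j&\text{otherwise,}\end{cases}\qquad\quad e^{\le i}_j=\begin{cases}e_j&\text{if }r_j\le r_i\\ a_j&\text{otherwise.}\end{cases}$$
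A max-strategy $\sigma$ with domain $J$ *supports* $e$ if $a$ and $r$ can be chosen so that, for all $i\in J$,
$$\text{(S1)}\quad\sigma_i(e^{<i})>a_i,\qquad\qquad\text{(S2)}\quad\sigma_i(e^{\le i})\ge e_i .$$
We call $e$ *supported* if some max-strategy supports it.

In the running example, $e=(0,11)$ is supported, with $a=(-1,10)$ and $r=(1,2)$. The entry edge serves for $l$, and the incrementing path serves for $u$. The idle path $x'=x$ never satisfies (S1).

**Theorem 5.3 (Duality).** *For every program, every template and every invariant $d$,*
$$\lfloor d\rfloor=\sup\{e\mid e\le d\text{ and }e\text{ is supported}\}.$$
*More precisely, every supported $e\le d$ satisfies $e\le\lfloor d\rfloor$. Conversely, for every real $L$, some supported vector agrees with $\lfloor d\rfloor$ wherever $\lfloor d\rfloor_i<\infty$ and exceeds $L$ at all other indices.*

### 5.2. Supported vectors are barriers

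**Lemma 5.4.** *Suppose $\sigma$ supports $e$ with witnesses $a$ and $r$. Then every invariant $p\ge a$ satisfies $p\ge e$.*

*Proof.* Run through the ranks in increasing order. For the smallest rank, $e^{<i}=a$. For the largest, $e^{\le i}=e$. The vector $e^{\le i}$ of one rank is the vector $e^{<i}$ of the next. It thus suffices to show that $p\ge e^{<i}$ implies $p\ge e^{\le i}$.

Let $\lambda\in[0,1]$ be maximal such that $z=(1-\lambda)e^{<i}+\lambda e^{\le i}$ satisfies $z\le p$. Only the entries of rank $r_i$ vary with $\lambda$. If $\lambda<1$, some index $j$ of that rank therefore has $z_j=p_j$. By (S1), (S2) and Lemma 3.1,
$$p_j\ge\sigma_j(p)\ge\sigma_j(z)>(1-\lambda)a_j+\lambda e_j=z_j .$$
This is a contradiction, so $\lambda=1$. ∎

With Lemma 4.2(1), this proves the first half of Theorem 5.3.

### 5.3. Floors are limits of supported vectors

We proceed in three steps. We remove the entries $\infty$, construct one stage, and then assemble the stages.

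For real $K$, let $F^K(p)=F(p)\wedge K$. Call a proper vector $e$ *rigid* if there are $K$ and $a\ll e$ such that
$$e\text{ is the only vector }p\in[a,e]\text{ with }F^K(p)\le p. \tag{1}$$
In particular, (1) requires $F^K(e)\le e$.

**Lemma 5.5.** *Let $c$ be a floor and $L$ a real number. Some rigid vector agrees with $c$ wherever $c_i<\infty$ and exceeds $L$ elsewhere.*

*Proof.* By Lemma 4.2, there is an $a\ll c$ such that every invariant above $a$ is above $c$. For $K$ larger than all entries of $a$, let $c^K$ be the least vector $p\ge a$ with $F^K(p)\le p$. The vector $c\wedge K$ satisfies both conditions, so $a\le c^K\le c\wedge K$. Moreover, $c^K$ is non-decreasing in $K$.

For $i\in\operatorname{dom}c$, the function $K\mapsto c_i^K$ is first-order definable. By (F3), it is eventually constant or tends to $\infty$.

Let $\hat c=\sup_Kc^K$, and fix a real $M$. By the preceding paragraph, $\hat c\wedge M\le c^K$ for all large $K$. For these $K$,
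$$F(\hat c\wedge M)\wedge K\le F^K(c^K)\le\hat c .$$
Letting $K$ grow gives $F(\hat c\wedge M)\le\hat c$. Letting $M$ grow gives $F(\hat c)\le\hat c$, by Lemma 3.1(2). So $\hat c$ is an invariant in $[a,c]$, and hence $\hat c=c$.

For large $K$, the vector $e=c^K$ thus has the required entries and satisfies $a\ll e$. It satisfies (1) by its definition. ∎

**Lemma 5.6.** *Let $e$ be rigid, and let $U$ be a non-empty subset of $\operatorname{dom}e$. There are a non-empty set $S\subseteq U$, functions $g_i\in P_i$ for $i\in S$, and a vector $y\in\mathbb R^I$ that is positive on $U$ and zero elsewhere, such that*
$$g_i(e-y)>e_i-y_i\quad\text{and}\quad g_i(e-y|_{U\setminus S})\ge e_i\qquad\text{for all }i\in S. \tag{2}$$

*Proof.* Take $K$ and $a$ as in (1). We first find a region just below $e$ in which no guard switches. Let
$$B=\{p\mid -\infty<p_j<e_j\text{ for }j\in U,\ \ p_j=e_j\text{ for }j\notin U\},$$
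viewed as an open subset of $\mathbb R^U$. For each path function $g$ that is not identically $-\infty$ on $B$, choose $p^g\in B$ with $g(p^g)>-\infty$. By Lemma 3.1, the function $\min(g,K)$ is real-valued and concave on the open convex set
$$\{p\in B\mid p_j>p_j^g\text{ for all }j\in U\}.$$
By (F2), it is continuous there.

There are finitely many path functions. We can therefore choose $b\in B$ with $b\ge a$ and with $b_j>p_j^g$ for all these $g$ and all $j\in U$. Then $F^K$ is continuous on $B'=\{p\in B\mid p\ge b\}$.

Next we perturb the equations. For $0<\delta\le\min_{j\in U}(e_j-b_j)$, define a monotone map $H_\delta$ on $[b,e]$ by
$$H_\delta(p)_j=\begin{cases}\max\{b_j,\ F_j^K(p)-\delta\}&\text{if }j\in U\\ e_j&\text{otherwise.}\end{cases}$$
On this box we have $F^K(p)\le F^K(e)\le e$. So $H_\delta$ maps the box to itself, and $H_\delta(p)_j\le e_j-\delta$ for $j\in U$. Its least fixpoint $z^\delta$ therefore lies in $B'$. As $\delta$ decreases to $0$, the maps $H_\delta$ increase, and so $z^\delta$ increases to a limit $z\in[b,e]$. Put
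$$S=\{j\in U\mid z_j=e_j\}.$$

Suppose that $S$ is empty, so that $z\in B'$. For $j\in U$ we have $F_j^K(z^\delta)\le z_j^\delta+\delta$, and continuity gives $F_j^K(z)\le z_j$. For $j\notin U$ we have $F_j^K(z)\le e_j=z_j$. Then (1) forces $z=e$, which contradicts $z\in B$. Hence $S$ is non-empty.

For $i\in S$ and small $\delta$, we have $z_i^\delta>b_i$ and therefore $F_i^K(z^\delta)=z_i^\delta+\delta$. So some $g_i\in P_i$ satisfies $g_i(z^\delta)>z_i^\delta$. As there are finitely many tuples $(g_i)_{i\in S}$, one tuple works along a sequence of values $\delta$ tending to $0$. Along this sequence, $g_i(z)\ge g_i(z^\delta)>z_i^\delta$. In the limit, $g_i(z)\ge e_i$.

Fix one $\delta$ from the sequence. Set $y_j=e_j-z_j^\delta$ on $S$, set $y_j=e_j-z_j$ on $U\setminus S$, and set $y_j=0$ elsewhere. Then $y$ is positive on $U$. Moreover, $e-y\ge z^\delta$ with equality on $S$, and $e-y|_{U\setminus S}=z$. Both inequalities of (2) follow. ∎

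**Lemma 5.7.** *Every rigid vector $e$ is supported.*

*Proof.* Start with $U_1=\operatorname{dom}e$. While $U_\ell$ is non-empty, apply Lemma 5.6 to it. This gives a set $S_\ell$, functions $g_i$ for $i\in S_\ell$, and a vector $y^\ell$. Put $U_{\ell+1}=U_\ell\setminus S_\ell$. The sets $S_\ell$ partition $\operatorname{dom}e$.

The second inequality of (2) implies $g_i(e)\ge e_i$. By Lemma 3.1(1), both inequalities of (2) therefore remain true when $y$ is replaced by $\lambda y$ with $0<\lambda\le1$. As $y^\ell$ is positive on $U_{\ell+1}$, we can rescale $y^2,y^3,\dots$ in turn so that $y^1\ge y^2\ge\cdots$.

For $i\in S_\ell$, set $\sigma_i=g_i$, $r_i=\ell$ and $a_i=e_i-y_i^\ell$. Outside $\operatorname{dom}e$, set $a_i=-\infty$. Then $a\ll e$, and for $i\in S_\ell$,
$$e^{<i}\ge e-y^\ell,\qquad e^{\le i}\ge e-y^\ell|_{U_{\ell+1}} .$$
By monotonicity, (2) gives (S1) and (S2). ∎

Lemmas 5.5 and 5.7 give the second half of Theorem 5.3, whose proof is now complete.

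### 5.4. Floors and max-strategies

Define the *value* of a max-strategy $\sigma$ as
$$\operatorname{val}\sigma=\sup\{z\mid z\text{ proper},\ \operatorname{dom}z=\operatorname{dom}\sigma,\ z_i\le\sigma_i(z)\text{ for all }i\in\operatorname{dom}\sigma\}. \tag{3}$$
This is the kind of linear program by which strategies are evaluated in [9, §6.4].

**Lemma 5.8.** *If $\sigma$ supports $e$ and $p\ge e$ is an invariant, then $e\le\operatorname{val}\sigma\le p$.*

*Proof.* By (S2) and monotonicity, $e$ belongs to the set in (3). Let $z$ be any member of that set. For $0\le\lambda<1$, put
$$e_\lambda=(1-\lambda)e+\lambda z,\qquad a_\lambda=(1-\lambda)a+\lambda z .$$
We have $a_\lambda\ll e_\lambda$. With the same ranks as before, $e_\lambda^{<i}=(1-\lambda)e^{<i}+\lambda z$, and likewise for $e_\lambda^{\le i}$. By Lemma 3.1(1), $\sigma$ therefore supports $e_\lambda$ with witness $a_\lambda$.

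By Lemma 5.4, $e_\lambda\le p$ holds exactly when $(a_\lambda)_i<p_i$ for all $i\in\operatorname{dom}\sigma$. The set of such $\lambda$ is thus closed and open in $[0,1)$. It contains $0$, so it is all of $[0,1)$. Letting $\lambda$ tend to $1$ gives $z\le p$. ∎

**Theorem 5.9.** *Every floor is the value of a max-strategy, and its finite entries are rationals of polynomial bit size. In particular, $\mathrm{Inv}$ has at most $\prod_{i\in I}(|P_i|+1)$ components. This bound is attained.*

*Proof.* Let $c$ be a floor. Apply Theorem 5.3 with $L=1,2,\dots$ to obtain supported vectors below $c$. One strategy $\sigma$ supports these vectors for infinitely many $L$, and their supremum is $c$. Lemma 5.8 with $p=c$ gives $\operatorname{val}\sigma=c$.

By (F1), the condition $z_i\le\sigma_i(z)$ for $i=(v,k)$ amounts to two requirements. The selected path must have a solution that starts in $\gamma_u(z)$. Its non-strict relaxation must have such a solution with $T_kx'\ge z_i$. So the set in (3) is a projection of the solution set of a feasible linear system of polynomial size. Now (F1) bounds the bit size.

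For sharpness, take $T=(1)$. Give each point other than $\mathrm{st}$ just one incoming edge, the self-loop $\bigvee_{j=1}^h(x>2j-1\wedge x'=2j)$. Its inductive bounds form the set
$$[-\infty,1]\cup[2,3]\cup\dots\cup[2h-2,2h-1]\cup[2h,\infty].$$
Hence $\mathrm{Inv}$ has $(h+1)^{|I|}$ components. ∎

### 5.5. The formula

We use the path encoding of [9, §6.5]. The formula $\Psi_s(\beta,x,x',w)$ arises from $s$ by replacing each disjunction $s_1\vee s_2$ with $(\neg\beta_t\wedge s_1)\vee(\beta_t\wedge s_2)$, where $\beta_t$ is a fresh Boolean variable. Each value of $\beta$ selects a path. Let $\overline\Psi_s$ be the same formula with all inequalities made non-strict.

For each $i\in I$, introduce real variables $e_i,a_i,r_i$ and a Boolean variable $o_i$, meaning $i\in\operatorname{dom}e$. For $i=(v,k)$ and an edge $\varepsilon=(u,s,v)$, let
$$\begin{aligned}\theta_{i,\varepsilon}\ :\equiv\ \ &\Psi_s(\beta,x,x',w)\ \wedge\ T_kx'>a_i\ \wedge\ \overline\Psi_s(\beta,\bar x,\bar x',\bar w)\ \wedge\ T_k\bar x'\ge e_i\\ &\wedge\bigwedge_{j=(u,l)\in I}\Big(o_j\ \wedge\ T_lx\le\mathrm{ite}(r_j<r_i,\,e_j,\,a_j)\ \wedge\ T_l\bar x\le\mathrm{ite}(r_j\le r_i,\,e_j,\,a_j)\Big).\end{aligned}$$
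Here $\mathrm{ite}$ is if-then-else, and the last conjunction is empty when $u=\mathrm{st}$. The variables $\beta,x,x',w,\bar x,\bar x',\bar w$ are fresh for each pair $(i,\varepsilon)$. The two copies of $s$ share $\beta$, so they follow the same path. Finally, let
$$\Theta\ :\equiv\ \bigwedge_{i=(v,k)\in I}\Big(o_i\Rightarrow\big(a_i<e_i\ \wedge\bigvee_{\varepsilon\text{ entering }v}\theta_{i,\varepsilon}\big)\Big).$$
This formula has $O(m(|G|+|E|\,|T|))$ symbols. A model *describes* the vector whose $i$-th entry is $e_i$ if $o_i$ holds, and $-\infty$ otherwise.

**Lemma 5.10.** *The models of $\Theta$ describe exactly the supported vectors.*

*Proof.* Fix $o,e,a,r$ and an index $i$ for which $o_i$ holds. Choosing $\varepsilon$ and $\beta$ amounts to choosing $\sigma_i\in P_i$, with path $\pi$, say.

If $o_j$ fails for some $j=(u,l)$, then $\gamma_u(e^{<i})$ is empty, and both (S1) and $\theta_{i,\varepsilon}$ fail. Otherwise, the constraints on $x,x',w$ are satisfiable exactly when (S1) holds.

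Assume (S1). Since $e^{\le i}\ge e^{<i}$, the path $\pi$ has a solution that starts in $\gamma_u(e^{\le i})$. By (F1), condition (S2) then holds exactly when the constraints on $\bar x,\bar x',\bar w$ are satisfiable. ∎

**Theorem 5.11.** *For every invariant $d$ and every $i\in I$,*
$$\lfloor d\rfloor_i=\sup\Big\{e_i\ \Big|\ \Theta\wedge o_i\wedge\bigwedge_{j\in I}(o_j\Rightarrow e_j\le d_j)\Big\}, \tag{4}$$
*where $\sup\emptyset=-\infty$. If the finite entries of $d$ are rational, then $\lfloor d\rfloor$ can be computed in polynomial time with an SMT oracle.*

*Proof.* Equation (4) combines Theorem 5.3 and Lemma 5.10.

By Theorem 5.9, there is a bound $D$ of polynomial bit size on the absolute values of the numerators and denominators of all finite entries of floors. One query decides whether $\lfloor d\rfloor_i=-\infty$. Adding the conjunct $e_i>t$ decides whether $\lfloor d\rfloor_i>t$, and the choice $t=D$ detects the value $\infty$.

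In the remaining case, binary search confines the entry to an interval shorter than $1/(2D^2)$. This interval contains only one rational with denominator at most $D$, and continued fractions find it in polynomial time [18]. ∎

Equation (4) can also be handed directly to a solver for optimization modulo theories [19]. No widening is needed to obtain a starting point, since $d=\top$ is always available.

## 6. When the Floor is the Least Invariant

By Theorem 5.3, $\lfloor d\rfloor$ is monotone in $d$. All floors therefore lie between $\mu$ and $\lfloor\top\rfloor$, and
$$\mathrm{Inv}\text{ is connected}\iff\lfloor\top\rfloor=\mu. \tag{5}$$

**Corollary 6.1.** *If $\mathrm{Inv}$ is connected, then a state $\xi$ belongs to $\gamma_v(\mu)$, for $v\neq\mathrm{st}$, if and only if*
$$\Theta\wedge\bigwedge_{k=1}^m\big(o_{(v,k)}\wedge T_k\xi\le e_{(v,k)}\big)$$
*is satisfiable. Under the promise that $\mathrm{Inv}$ is connected, abstract reachability is NP-complete.*

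*Proof.* The equivalence and membership in NP follow from Theorem 5.3 and Lemma 5.10, with $d=\top$. For hardness, take a single edge $(\mathrm{st},s,v)$. Then $\mathrm{Inv}=[\mu,\top]$ is connected, and $v$ is abstractly reachable exactly when $s$ is satisfiable. ∎

The proof of the duality does not use the rationality of constant terms. Statements may therefore contain symbolic parameters that occur linearly, such as bounds on inputs. They become free variables of $\Theta$. The formula in Corollary 6.1 then describes the least invariant for all parameter values at which $\mathrm{Inv}$ is connected. For these values, it provides a summary in the sense of [13] without quantifier elimination.

We next give a sufficient condition for exactness. A path function $g$ is *non-expansive where enabled* if $g(p+t)\le g(p)+t$ whenever $g(p)>-\infty$ and $t\ge0$. A path is *dead* if it is not enabled at $\mu$. No execution takes a dead path.

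**Theorem 6.2.** *Suppose that all path functions are non-expansive where enabled. If no dead path is enabled at the invariant $d$, then $\lfloor d\rfloor=\mu$. In particular, every floor other than $\mu$ enables a dead path.*

*The hypothesis on path functions holds for the interval template whenever all atoms are octagonal, that is, bound $\pm\xi_a\pm\xi_b$ or $\pm\xi_a$ by a constant, where $\xi=(x,x',w)$.*

*Proof.* We adapt a curve from the proof of [1, Theorem 3.2]. For $t\ge0$, let $p^t=d\wedge(\mu+t)$, and consider $g\in P_i$. If $g(d)=-\infty$, then $g(p^t)=-\infty$. Otherwise $g(\mu)>-\infty$, and
$$g(p^t)\le\min\{g(d),\,g(\mu)+t\}\le p_i^t .$$
So $p^t$ is a curve of invariants that starts at $\mu$.

Its limit $d'$ agrees with $d$ on $\operatorname{dom}\mu$ and is $-\infty$ elsewhere. For $i\notin\operatorname{dom}\mu$, all paths of $i$ are dead, so $F_i(d)=-\infty$. Thus $F(d)\le d'\le d$. By Lemma 4.3, $d'$ is an invariant in the component of $d$. As the limit of $p^t$, it also lies in the component of $\mu$. Hence $\lfloor d\rfloor=\mu$.

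Now consider an octagonal path and the interval template. Let $\zeta$ be a solution that starts in $\gamma_u(p)$, and $\xi$ a solution that starts in $\gamma_u(p+t)$. Define $\eta$ coordinate-wise by
$$\eta_a=\operatorname{median}(\xi_a-t,\ \zeta_a,\ \xi_a+t).$$
This expression commutes with changing the sign of a coordinate. Up to such changes, a binary atom reads $\xi_a\le\xi_b+c$ or $\xi_a<\xi_b+c$. It holds for each of the three corresponding pairs of arguments, so it holds for their medians. Unary atoms hold because $\eta_a$ lies between $\zeta_a$ and $\xi_a$. Thus $\eta$ solves the path.

Moreover, $\pm\eta_a\le\max\{\pm\xi_a-t,\ \pm\zeta_a\}$, so $\eta$ starts in $\gamma_u(p)$. Since $|\eta_a-\xi_a|\le t$ for all $a$, we obtain $g(p+t)\le g(p)+t$. ∎

## 7. Complexity

In this section, input vectors have rational or infinite entries and are promised to be invariants. Propositional formulas are written as statements over auxiliary variables restricted to $\{0,1\}$.

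### 7.1. Within a component

**Theorem 7.1.** *The following problems are NP-complete, and each is decided by a single SMT query:*

1. *whether $\lfloor d\rfloor_i>t$, for a given rational $t$;*
2. *whether $d$ is a floor;*
3. *whether $d$ and $d'$ lie in different components.*

*Hardness holds for one variable, one template row and one loop.*

*Proof.* For (1), use equation (4). For (2), Theorems 5.3 and 5.9 show that $d$ is a floor exactly when some supported vector agrees with $d$ wherever $d_i<\infty$ and exceeds the bound $D$ elsewhere. For (3), Theorem 5.3 shows that $\lfloor d\rfloor\ne\lfloor d'\rfloor$ exactly when some supported vector lies below one of $d,d'$ but not below the other.

For hardness, let $\varphi$ be a propositional formula. Take $T=(1)$, the entry edge $x'=0$, and the self-loop $x=1\wedge\varphi\wedge x'=2$. Then $\mathrm{Inv}$ is $[0,1)\cup[2,\infty]$ if $\varphi$ is satisfiable, and $[0,\infty]$ otherwise. With $d=2$, $d'=0$ and $t=0$, each of the three questions is equivalent to the satisfiability of $\varphi$. ∎

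### 7.2. An example with exponentially many bends

Theorem 5.11 finds the end of a curve without following it. The following example shows why this matters.

Track upper bounds on $x_1$ and $x_2$, both initially $0$. Let $k=\sum_{j=1}^h2^{j-1}w_j$, with auxiliary variables $w_j\in\{0,1\}$. Take the self-loop
$$(x_1>k\wedge x_1'=0\wedge x_2'=k)\ \vee\ (x_2>k\wedge x_1'=k+1\wedge x_2'=0).$$
A vector $d\ge0$ is an invariant exactly when, for all integers $0\le k<2^h$,
$$d_1>k\Rightarrow d_2\ge k\qquad\text{and}\qquad d_2>k\Rightarrow d_1\ge k+1 .$$
The invariants below $(2^h,2^h)$ thus form the staircase with corners
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (2^h,2^h).$$
The floor of the top corner is $(0,0)$. Any method that descends along straight segments in $\mathrm{Inv}$ needs at least $2^{h+1}$ steps to reach it, although the program has size $O(h^2)$.

### 7.3. Between components

**Theorem 7.2.** *Deciding whether $\mathrm{Inv}$ is connected is $\Pi_2^p$-complete. Deciding whether a given floor $c$ admits an invariant $p\le c$ with $p\ne c$ is $\Sigma_2^p$-complete. Hardness holds for one variable, one template row and one loop.*

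*Proof.* If such a $p$ exists, then $\mu$ is one, and $\mu$ has polynomial size by Theorem 5.9. We can therefore guess $p$ and check it with an SMT oracle. This puts the second problem in $\Sigma_2^p$. By (5), disconnectedness is the case $c=\lfloor\top\rfloor$, and the oracle also lets us compute this vector.

For hardness, we modify the counter of [9, §7.1]. Let $\forall X\exists Y\,\varphi$ be a quantified propositional formula with $X=(X_1,\dots,X_h)$. Take $T=(1)$, the entry edge $x'=0$, and the self-loop
$$x'=x+1\ \wedge\ \Big(x=2^h\ \vee\ \big(x=\textstyle\sum_j2^{j-1}X_j\wedge\varphi(X,Y)\big)\Big).$$
Call an integer $0\le k<2^h$ *bad* if no $Y$ satisfies $\varphi$ when $X$ holds the binary digits of $k$. Then
$$\mathrm{Inv}=\bigcup_{k\text{ bad}}[k,k+1)\ \cup\ [2^h+1,\infty].$$
The last interval is always a component, with floor $c=2^h+1$. It is the only component exactly when the quantified formula is true. Otherwise there is an invariant strictly below $c$. ∎

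The promise in Corollary 6.1 is unlikely to extend even to two components.

**Corollary 7.3.** *Suppose a polynomial-time algorithm with an SMT oracle computes $\mu$ whenever $\mathrm{Inv}$ has at most two components. Then $\Sigma_2^p=\mathrm{RP}^{\mathrm{NP}}$.*

*Proof.* Valiant and Vazirani [20] sample, in polynomial time, a system of parity equations on $h$ bits with the following property. For any fixed non-empty subset of $\{0,1\}^h$, the system has exactly one solution in that subset with probability $\Omega(1/h)$.

In the preceding construction, replace $\varphi$ by the formula "$\varphi$ holds or $X$ violates the system", using auxiliary variables for the parities. Run the algorithm within its time bound, and accept if it returns a value below $2^h+1$.

If there was no bad integer, then $\mathrm{Inv}$ is connected and we reject. Otherwise, with probability $\Omega(1/h)$, exactly one bad integer remains. Then $\mathrm{Inv}$ has two components and we accept. Repeating the trial places a $\Sigma_2^p$-complete problem in $\mathrm{RP}^{\mathrm{NP}}$. The reverse inclusion always holds. ∎

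## 8. Conclusion and further research directions

For linear templates and succinct linear statements over the reals, the best invariant reachable by continuous tightening is the optimum of one quantifier-free formula. It depends only on the starting point and on the set of invariants, so idle transitions and similar accidents of presentation do not affect it. The second quantifier in the $\Pi_2^p$ bound of [9] is needed only to pass from one component to another.

We have not implemented the method. It remains to be seen how solvers cope with $\Theta$, and how often the invariants of practical programs form a connected space.

Two theoretical questions also remain. First, connectedness is hard to decide, so it would be useful to have syntactic criteria that go beyond Theorem 6.2. Second, the proof of Lemma 4.1 applies equally to polynomial statements and templates, whereas our certificates rely on concavity. We do not know whether floors in that setting can be determined by polynomial-size queries to the existential theory of the reals.
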